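# Demonstrations and Preferences Are Complements: A Geometric-Mean Law for Joint Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment with Integrated Human Feedback (AIHF; Li et al., 2024) fits one reward to demonstrations and preferences together, and its advantage has been attributed to averaging. We ask how much the two datasets are worth together. Consider a softmax policy on $N$ actions, observed through $n$ demonstrations and $m$ comparisons of uniformly random pairs. We prove that the minimax squared Hellinger risk is

$$\min\Big\{1,\ \frac{N}{n+\sqrt{nm}+m/N}\Big\}$$

up to universal constants, for all sample sizes and with no bound on the rewards. No other non-adaptive choice of pairs gives a better rate. Because of the term $\sqrt{nm}$, two datasets that each leave a constant error can together give a polynomially small one. A linear-time algorithm attains the rate. The unmodified AIHF policy attains it up to a logarithm and a factor polynomial in the reward range. In contrast, the tabular RLHF policy and all fixed mixtures of the SFT policy with a preference-only estimator miss the cross term.

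## 1 Introduction

Alignment uses two kinds of human data. A demonstration is a sample from the desired policy, while a preference records which of two given responses was chosen. Reinforcement learning from human feedback (RLHF) processes them in separate stages (Ouyang et al., 2022). Li et al. (2024) proposed AIHF, which maximizes their joint likelihood.

To explain the benefit, Li et al. (2024, Sec. 3.4 and App. A.2) study a static model with $N$ actions. They rewrite the AIHF policy as a combination of a demonstration-only and a preference-only estimator, with weights that depend on the solution itself. For $N=2$ they compute its variance, which is that of $n+m$ demonstrations. This suggests that the values of the two datasets add, and leads to our question: *for a large action set, how many demonstrations are $n$ demonstrations and $m$ preferences worth?*

The values do not add. In the worst case, the preferences alone are worth about $m/N$ demonstrations, but the two datasets together are worth about $n+\sqrt{nm}+m/N$. The reason is that they fail on opposite policies. Demonstrations struggle when there are many good actions, because each is seldom shown. Preferences struggle when there are few, because two good actions seldom meet.

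**Contribution.** We establish three results in the static model.

1. We determine the minimax risk up to universal constants (Theorems 3.1 and 4.1). For example, if $n=N$ and $m=N^2$, either dataset alone has constant minimax risk, while their union has risk of order $N^{-1/2}$.
2. We give a finite-sample guarantee for AIHF itself (Theorem 3.2). For rewards of range $B$, it matches our lower bound up to $B^{5/2}$ and logarithms. The estimator needs no regularization and no knowledge of $B$.
3. We show that stagewise training and fixed mixtures cannot obtain this gain (Proposition 3.4).

## 2 Preliminaries and Related Work

### 2.1 Notation

**The Static Model.** There are $N\ge2$ actions with unknown rewards $R_i$. The target policy is $\pi_i\propto e^{R_i}$, where the temperature has been absorbed into $R$. Let $\Delta$ be the set of strictly positive probability vectors, and let
$$\Delta_B:=\{\pi\in\Delta:\ \pi_i/\pi_j\le e^B\text{ for all }i,j\},\qquad \Delta_\infty:=\Delta .$$
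The letters $c,C$ denote positive universal constants that may change from line to line.

**Human Feedback Data.** We observe $n$ independent draws from $\pi$, of which $D_i$ equal $i$. Independently, we observe $m$ independent comparisons, where $n+m\ge1$. Each compares a uniformly random pair of distinct actions, and $i$ beats $j$ with the Bradley–Terry–Luce (BTL) probability $\sigma_{ij}:=\pi_i/(\pi_i+\pi_j)$. Let $W_{ij}$ count the wins of $i$ over $j$. The mean number of comparisons per pair is $p:=m/\binom N2$, which may be far below one.

**Loss and Rate.** For nonnegative vectors, let $H^2(a,b):=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$. Probability vectors satisfy $H^2\le2$ and $\|a-b\|_1\le2H(a,b)$. Define
$$\rho_B:=\min\Big\{1,\ \frac{N}{n+\sqrt{nm}+m/\min\{N,e^B\}}\Big\},\qquad \rho:=\rho_\infty .$$

### 2.2 The SFT, RLHF and AIHF Policies

Supervised fine-tuning gives $\pi^{\rm SFT}_i=D_i/n$. RLHF gives $\pi_i^{\rm RLHF}\propto\pi^{\rm SFT}_ie^{\widehat R_i}$ for a fitted reward $\widehat R$. AIHF maximizes
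$$\ell(q):=\sum_iD_i\log q_i+\sum_{i\ne j}W_{ij}\log\frac{q_i}{q_i+q_j}.\tag{1}$$
With sparse data the supremum need not be attained. We therefore call any $\widehat\pi\in\Delta$ with $\ell(\widehat\pi)\ge\sup_\Delta\ell-1$ an *AIHF policy*. Our guarantee covers all of them, and hence also limits of maximizing sequences.

### 2.3 Learning from Comparisons

Estimation of BTL scores is well understood when the reward range is bounded (Hajek et al., 2014; Shah et al., 2016; Negahban et al., 2017). The bounds in these works deteriorate exponentially in the range. Yun et al. (2025) treat alignment as distribution learning from preferences alone. Their bounds involve a coverage coefficient and constants depending on the reward bound.

Two recent works allow arbitrary weights. Kleinberg et al. (2026) learn a distribution to total variation error $\varepsilon$ from adaptively chosen conditional samples. They obtain $\widetilde\Theta(N/\varepsilon^2)$ for pair queries, and $\widetilde O(N^2/\varepsilon^2)$ for any query family covering all pairs. Chierichetti et al. (2026) use $O(N^2\varepsilon^{-3}\log N\log(N/\varepsilon))$ non-adaptive comparisons for the stronger task of learning the choice probabilities on every subset. These results count a single query budget, so they do not show the interaction between two datasets. At $n=0$, our theorems give $\Theta(N^2/\varepsilon^2)$ non-adaptive comparisons for learning $\pi$, with no logarithmic factor.

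### 2.4 Joint Learning and Related Techniques

Demonstrations and preferences were combined before AIHF by Ibarz et al. (2018) and Bıyık et al. (2022), among others. To our knowledge, the minimax rate of the joint problem has not been determined.

Several of our tools have earlier sources. The Markov chain that moves to the winner of a comparison underlies Negahban et al. (2017), and Fotakis et al. (2022) run it directly on a data stream. Balance forms of the likelihood equation appear in Maystre and Grossglauser (2015) and Newman (2023). Lemma A.2 is a form of Liu's (1996) diagonalization of the independence sampler. The analysis of AIHF uses the contraction inequality for convex energies (Bénilan and Crandall, 1991), the usual likelihood-ratio argument for Hellinger bounds (Wong and Shen, 1995), and level-set iteration in the style of De Giorgi.

## 3 The Value of Integrated Human Feedback

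### 3.1 A Lower Bound

**Theorem 3.1.** *Let $B\in[2,\infty]$. Every estimator $\widehat\pi$ satisfies*
$$\sup_{\pi\in\Delta_B}\mathbb E\|\widehat\pi-\pi\|_1\ge c\sqrt{\rho_B},\qquad\sup_{\pi\in\Delta_B}\mathbb E H^2(\widehat\pi,\pi)\ge c\rho_B .$$
*The same holds if the $m$ pairs are chosen by any rule, possibly randomized, before any demonstration or outcome is seen.*

The proof is in Appendix A.2. It hides $k$ good actions among the $N$. Each is demonstrated about $n/k$ times and meets another good action about $mk/N^2$ times. The sum of these counts is smallest at $k=N\sqrt{n/m}$, where it has order $\sqrt{nm}/N$.

### 3.2 A Guarantee for AIHF

**Theorem 3.2.** *Let $2\le B<\infty$, $\pi\in\Delta_B$ and $\delta\in(0,1)$. Put $\Lambda:=\log(BN(n+m)/\delta)$. With probability at least $1-\delta$, every AIHF policy satisfies*
$$H^2(\widehat\pi,\pi)\le CB^{5/2}\min\{\Lambda\rho,\ \Lambda^3\rho_B\}.$$

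Thus AIHF is minimax optimal up to logarithms whenever $B$ is polylogarithmic. This includes $B\approx\log N$, where the lower bound already equals the unrestricted rate $\rho$.

A direct likelihood argument pays for all $N$ parameters and gives only $\Lambda N/(n+p)$. The proof in Appendix A.3 avoids this cost. Any monotone contraction of the reward error still has a high likelihood, and a suitable contraction makes the error constant on a few groups, apart from a small set of outliers. Balancing the distortion against the number of outliers produces the geometric mean.

### 3.3 Why Does Joint Learning Gain More Than Averaging?

**The Joint Information.** The Fisher information of the data in a reward direction $f$ is
$$\mathcal I(f)=n\operatorname{Var}_\pi(f)+p\sum_{i<j}\sigma_{ij}\sigma_{ji}(f_i-f_j)^2 .$$

**Proposition 3.3.** *For every $\pi\in\Delta$, the $k$-th smallest eigenvalue of $\mathcal I$ on the mean-zero subspace of $L^2(\pi)$ is at least $n+pk^2/4$. Hence*
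$$\operatorname{tr}\mathcal I^{-1}\le\sum_{k=1}^{N-1}\frac1{n+pk^2/4}\le\frac{CN}{n+\sqrt{nm}+m/N}.$$

This trace is the Cramér–Rao value of $\sum_i\operatorname{Var}(\widehat\pi_i)/\pi_i$.

**Stagewise Policies.**

**Proposition 3.4.** *Let $n,m\ge1$ and $B\ge2+\log\max\{n,N\}$.*

*(a) Any estimator supported on the demonstrated actions, including $\pi^{\rm RLHF}$ with any fitted reward, has $\sup_{\Delta_B}\mathbb EH^2\ge c\min\{1,N/n\}$.*

*(b) Let $g$ be any estimator using only the preferences, and let $\alpha\in[0,1]$ be deterministic. Then $\alpha\pi^{\rm SFT}+(1-\alpha)g$ has $\sup_{\Delta_B}\mathbb EH^2\ge c\min\{1,N/n,N^2/m\}$.*

Both propositions are proved in Appendix A.4.

**Discussion.** Whatever the policy, the demonstrations are more informative than the preferences in at most $2\sqrt{n/p}$ eigendirections. They therefore face a problem of dimension about $\sqrt{n/p}$ instead of $N$, at cost $\sqrt{n/p}/n\asymp N/\sqrt{nm}$. These directions depend on the unknown policy, and a fixed mixture cannot select them. At $n=N$, $m=N^2$ and $B=2+\log N$, AIHF has risk $\widetilde O(N^{-1/2})$, while the estimators of Proposition 3.4 have constant worst-case risk.

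## 4 Proposed Algorithm for Attaining the Minimax Rate

We now remove the logarithms and the dependence on $B$ by changing the estimator. The stationarity equation of (1) can be written as
$$q_i=\frac{D_i+\sum_{j\ne i}W_{ij}\,q_j/(q_i+q_j)}{n+\sum_{j\ne i}W_{ji}/(q_i+q_j)}.\tag{2}$$

**Pilot Step.** A single walker reads the data in random order. It moves to every demonstrated action, and to any action that beats its current one. Its occupation measure $v$ is a rough estimate of $\pi$.

**Balancing Step.** We apply (2) once to $v$, using fresh data and small pseudo-counts. Each factor $q_i+q_j$ is replaced by the constant $\sqrt{p/n}$, which is the scale of a good action's probability in the hardest instance.

> **Algorithm 1.** If $m\le n$, return $\pi^{\rm SFT}$. Otherwise:
>
> 1. Set $\lambda=p/6$. If $n\ge p$, set $\nu=n/6$ and $\tau=\sqrt{\lambda/\nu}$. If $n<p$, set $\nu=\tau=0$. Let $s=\sqrt{\nu\lambda}$.
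> 2. On the time interval $[0,3]$, reveal demonstrations and comparisons at the arrivals of independent Poisson processes of rates $\nu$ and $m/6$. If the data run out, return the uniform policy.
> 3. Run the walker from any action during $[0,2]$. Let $v_i$ be the time it spends at $i$ during $[1,2]$.
> 4. Let $D'_i,W'_{ij}$ be the counts during $(2,3]$, and set
> $$X_i=\tau D'_i+\frac\lambda2v_i+\sum_{j\ne i}W'_{ij}v_j,\qquad Y_i=s+\frac\lambda2+\sum_{j\ne i}W'_{ji}.$$
> 5. Return $\widetilde\pi_i\propto X_i/(1+Y_i)$.

The algorithm uses $O(N+n+m)$ arithmetic operations and random draws.

**Theorem 4.1.** *For all $N,n,m$, Algorithm 1 satisfies $\sup_{\pi\in\Delta}\mathbb EH^2(\widetilde\pi,\pi)\le C\rho$. Consequently,*
$$\inf_{\widehat\pi}\sup_{\pi\in\Delta}\mathbb EH^2(\widehat\pi,\pi)\asymp\rho,\qquad\inf_{\widehat\pi}\sup_{\pi\in\Delta}\mathbb E\|\widehat\pi-\pi\|_1\asymp\sqrt\rho .$$

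The proof is in Appendix A.5. When $\rho<1$ there are three regimes.

| Number of preferences | Minimax risk | Data needed |
|---|---|---|
| $m\le n$ | $N/n$ | demonstrations |
| $n\le m\le N^2n$ | $N/\sqrt{nm}$ | both |
| $m\ge N^2n$ | $N^2/m$ | preferences |

For $N=2$ the middle regime spans only a constant factor in $m$, so the two-action example cannot reveal it.

## 5 Conclusion

In the static AIHF model, $n$ demonstrations and $m$ passively collected preferences are worth $n+\sqrt{nm}+m/N$ demonstrations, up to constants, and joint maximum likelihood captures the cross term. Our results concern tabular policies, a common reward and temperature for both datasets, and pairs chosen independently of the demonstrations. We have not determined whether the factors in $B$ and $\Lambda$ are needed for AIHF itself. Proposition 3.3 shows that they are absent from its asymptotic variance.

## A Appendix

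### A.1 Useful Lemmas

For a nonzero vector $a\ge0$, write $\bar a=a/\sum_ia_i$. For $x\in\mathbb R^N$, let $\pi^x$ be the normalization of $\pi e^x:=(\pi_ie^{x_i})_i$. Let $h(z,z')$ be the distance $H$ between the Bernoulli laws with log-odds $z$ and $z'$. Put $h_{ij}(x):=h(z,z+x_i-x_j)$ with $z=\log(\pi_i/\pi_j)$.

**Lemma A.1.** *For every $\pi\in\Delta$:*

*(a) $H(\bar a,\pi)\le2H(a,\pi)$.*

*(b) $H(\pi^x,\pi^y)\le\|x-y\|_\infty/2$.*

*(c) $ce^{-|z|/2}\min\{1,|z-z'|\}\le h(z,z')\le|z-z'|/4$.*

*(d) $\sum_{i<j}h_{ij}(x)^2\ge H^2(\pi^x,\pi)/2$.*

*Proof.* (a) The unit vector nearest to $\sqrt a$ is $\sqrt{\bar a}$. Apply the triangle inequality.

(b) Along $q_t=\pi^{x+t(y-x)}$, the squared speed of $\sqrt{q_t}$ is $\operatorname{Var}_{q_t}(y-x)/4$.

(c) Let $\vartheta(z)=\arctan e^{z/2}$. Then $h(z,z')=2\sin(|\vartheta(z)-\vartheta(z')|/2)$, and $\vartheta'(z)=1/(4\cosh(z/2))$ lies in $[e^{-|z|/2}/4,\,1/4]$.

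(d) Put $q=\pi^x$. Since $2\sin(\gamma/2)\ge\sin\gamma$ on $[0,\pi/2]$,
$$h_{ij}(x)^2\ge\frac{(\sqrt{\pi_iq_j}-\sqrt{\pi_jq_i})^2}{(\pi_i+\pi_j)(q_i+q_j)}\ge(\sqrt{\pi_iq_j}-\sqrt{\pi_jq_i})^2 .$$
By Lagrange's identity, the last expression sums to $1-(\sum_i\sqrt{\pi_iq_i})^2\ge H^2(q,\pi)/2$. ∎

For the next lemma, order the actions so that $\pi_1\ge\dots\ge\pi_N$, and put $S_a=\sum_{i\ge a}\pi_i$. For $0\le k\le N-1$, let $V_k\subset L^2(\pi)$ consist of the functions constant on $\{k+1,\dots,N\}$. For $k\ge1$, let $\varphi_k$ be a unit vector in $V_k$ orthogonal to $V_{k-1}$. These vectors form an orthonormal basis of the mean-zero functions. Inner products are taken in $L^2(\pi)$.

**Lemma A.2.** *If $0\le\alpha_1\le\dots\le\alpha_N$, then*
$$\sum_{i<j}\alpha_i\pi_i\pi_j(f_i-f_j)^2\ge\sum_{k=1}^{N-1}\Big(\sum_{i\le k}\alpha_i\pi_i\Big)\langle f,\varphi_k\rangle^2 .$$

*Proof.* The pairwise formula for a variance gives
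$$\sum_{a\le i<j}\pi_i\pi_j(f_i-f_j)^2=S_a\operatorname{dist}(f,V_{a-1})^2=S_a\sum_{k\ge a}\langle f,\varphi_k\rangle^2 .$$
Multiply by $\alpha_a-\alpha_{a-1}$, where $\alpha_0=0$, and sum over $a$. The coefficient of $\langle f,\varphi_k\rangle^2$ is
$$\sum_{a\le k}(\alpha_a-\alpha_{a-1})S_a=\sum_i\pi_i\alpha_{\min\{i,k\}}\ge\sum_{i\le k}\alpha_i\pi_i.\qquad∎$$

### A.2 Proof of Theorem 3.1

**Choice of scale.** Let $k_0=\max\{2,3Ne^{-B}\}\le N$. Let $k_*$ be the point of $[k_0,N]$ nearest to $N\sqrt{n/m}$, with $k_*=N$ if $m=0$. Let $k$ be the largest even integer at most $k_*$, so that $k\ge k_*/2$. Put $I=n/k+mk/N^2$.

According as $N\sqrt{n/m}$ lies above, inside or below $[k_0,N]$, the quantity $I$ is at most $3n/N$, $3\sqrt{nm}/N$ or $3mk_0/N^2$. Since $k_0\le3N/\min\{N,e^B\}$,
$$\varepsilon^2:=\min\{1/4,\ 1/(192I)\}\ge c\rho_B .$$

**The prior.** Choose a uniformly random sequence of $k$ distinct actions and split it into $k/2$ consecutive couples. Give each couple the weights $(1+\varepsilon,1-\varepsilon)$ or $(1-\varepsilon,1+\varepsilon)$, according to an independent fair sign. Give every other action the weight $k/N$. The total weight $Z$ lies in $[k,2k]$ and does not depend on the signs. Weight ratios are at most $\max\{3,3N/(2k)\}\le e^B$, so the normalized policy is in $\Delta_B$.

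**Flipping one sign.** We have $\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon$. Hence the Kullback–Leibler divergence caused by a flip is at most $8\varepsilon^2/k$ per demonstration.

For Bernoulli laws, the divergence is at most half the squared change in log-odds times the largest variance between the two laws. A comparison that misses the flipped couple contributes nothing. One that touches the couple falls into one of two cases.

- Both actions are among the chosen $k$. The divergence is at most $(8\varepsilon)^2/8=8\varepsilon^2$. For any fixed pair, this case has prior probability at most $4k/N^2$.
- One action is outside. The variance is at most $2k/N$, so the divergence is at most $16\varepsilon^2k/N$. This case has prior probability at most $4/N$.

The pairs are independent of the prior. The average divergence for the whole dataset is therefore at most $96\varepsilon^2I\le1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance $\mathrm{TV}$ is at most $1/2$.

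**Assouad's argument.** Two policies that differ by one flip are at $\ell_1$-distance $4\varepsilon/Z$ on that couple. The mean of an estimator's two risks on the couple is thus at least $(2\varepsilon/Z)(1-\mathrm{TV})$. Averaging over the prior and summing over couples gives Bayes risk at least $(k/2)(\varepsilon/Z)\ge\varepsilon/4$. The Hellinger bound follows from $\|\cdot\|_1\le2H$ and Jensen's inequality. ∎

### A.3 Proof of Theorem 3.2

Group the actions by the value of $\lfloor\log(\max_j\pi_j/\pi_i)\rfloor$. This gives nonempty groups $I_1,\dots,I_L$ with $L\le\min\{N,B+1\}$. Rewards within a group differ by at most one. Let $\operatorname{out}(x)$ be the smallest number of coordinates of $x$ that must be changed to make it constant on each group. Define
$$Q(x):=nH^2(\pi e^x,\pi)+p\sum_{i<j}h_{ij}(x)^2\ \ge\ \frac{n+p}4H^2(\pi^x,\pi),\tag{3}$$
where the inequality follows from Lemma A.1(a,d).

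Given an AIHF policy, set $\widehat x_i=\log(\widehat\pi_i/\pi_i)$. Let $T=B+\log(N(n+m))$ and $d_i=\max\{\widehat x_i,-T\}$. Since $\pi_i\ge e^{-B}/N$, we have $d\in[-T,T]^N$. The vector $\pi e^d$ dominates $\widehat\pi$ and has excess mass at most $e^{-T}$. By Lemma A.1(a),
$$H^2(\pi^d,\widehat\pi)\le4e^{-T}\le4\rho_B\le4\rho .$$
It therefore suffices to bound $H^2(\pi^d,\pi)$.

Call $\psi:\mathbb R\to\mathbb R$ a *contraction* if it is nondecreasing and 1-Lipschitz with $\psi(0)=0$. We apply contractions coordinatewise.

**Lemma A.3.** *With probability at least $1-\delta$, simultaneously for all AIHF policies and all contractions $\psi$,*
$$Q(\psi(d))\le C\Lambda\big(L+\operatorname{out}(\psi(d))\big).\tag{4}$$

*Proof.* Extend (1) to positive vectors, and put $F(x)=\ell(\pi e^x)-n\sum_i\pi_ie^{x_i}$. Since $\log z\le z-1$, we have $F(x)\le\ell(\pi^x)-n$, with equality when $\pi e^x$ sums to one. Thus $F(\widehat x)\ge\sup F-1$.

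Let $x=\psi(d)$, which is also the image of $\widehat x$ under a contraction. Then $x_i$ lies between $0$ and $\widehat x_i$, and $x_i-x_j$ lies between $0$ and $\widehat x_i-\widehat x_j$. A concave function $f$ satisfies $f(a)+f(b-a)\ge f(0)+f(b)$ whenever $a$ is between $0$ and $b$. Now $F$ is a sum of concave functions of single coordinates and of differences. Hence
$$F(x)+F(\widehat x-x)\ge F(0)+F(\widehat x),\qquad\text{so}\qquad F(x)\ge F(0)-1 .$$

Round each coordinate of $x$ toward zero to a multiple of $\eta=1/(3(n+m))$, obtaining $y$. Then $\operatorname{out}(y)\le\operatorname{out}(x)$. At every point $w$ of the segment from $x$ to $y$, we have $\sum_i\pi_ie^{w_i}\le\sum_i\max\{\pi_i,\widehat\pi_i\}\le2$. It follows that $|F(x)-F(y)|\le(3n+2m)\eta\le1$. The triangle inequality and Lemma A.1(c) also give
$$\big|\sqrt{Q(x)}-\sqrt{Q(y)}\big|\le\sqrt{n\eta^2/2+m\eta^2/4}\le1 .$$

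For a fixed vector $y$, independence of the observations gives
$$\mathbb Ee^{(F(y)-F(0))/2}=\Big(\sum_i\pi_ie^{y_i/2}\Big)^ne^{-\frac n2(\sum_i\pi_ie^{y_i}-1)}\Big(1-\frac{\sum_{i<j}h_{ij}(y)^2}{2\binom N2}\Big)^m\le e^{-Q(y)/2}.$$
So $\mathbb P(F(y)\ge F(0)-2)\le e^{1-Q(y)/2}$.

The grid has $G\le2T/\eta+1$ points in $[-T,T]$, and $\log(NG)\le C\Lambda$. At most $(NG)^{L+k}$ grid vectors have $\operatorname{out}(y)=k$. Take a union bound over these vectors and over $k\ge0$. With probability at least $1-\delta$, every grid vector with $F(y)\ge F(0)-2$ has $Q(y)\le C\Lambda(L+\operatorname{out}(y))$. This implies (4). ∎

The rest of the proof is deterministic on this event. Taking $\psi$ to be the identity in (4) and using (3) gives
$$H^2(\pi^d,\pi)\le C\Lambda N/(n+p).\tag{5}$$
This settles the case $m=0$, so assume $m\ge1$.

**Step 1: there are few outliers.** Let $a_l$ be a median of $d$ on $I_l$. Define
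$$O_l(t)=\#\{i\in I_l:|d_i-a_l|>t\},\qquad O(t)=\sum_lO_l(t),\qquad K=\sup_{0<t\le1}t^2O(t)\le N.$$
Consider the contraction
$$\psi_t(z)=\int_0^z\mathbf 1\{|w-a_l|>t\text{ for all }l\}\,dw .$$
It is constant on each interval $[a_l-t,a_l+t]$, so $\operatorname{out}(\psi_t(d))\le O(t)$. It shortens any distance by at most $2Lt$.

Fix $u\in(0,1]$ with $O(u)\ge1$, and take $t=u/(4L)$. Each $i\in I_l$ counted by $O_l(u)$ has at least $|I_l|/2$ partners $j\in I_l$ with $|d_i-d_j|>u$. This yields at least $O_l(u)^2/4$ unordered pairs in $I_l$. After applying $\psi_t$, each such pair is still at least $u/2$ apart. By Lemma A.1(c), Cauchy–Schwarz and (4),
$$\frac{c\,p\,u^2O(u)^2}{L}\le Q(\psi_t(d))\le C\Lambda\Big(L+\frac{16L^2K}{u^2}\Big)\le\frac{C\Lambda L^2K}{u^2}.$$
The last step uses $u^2\le K$, which holds because $O(u)\ge1$. Multiplying by $Lu^2$ and taking the supremum over $u$ gives $pK^2\le C\Lambda L^3K$. Therefore
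$$K\le C\Lambda L^3/p .$$

**Step 2: the geometric mean.** Let $\omega=\sqrt{p(n+p)}$. For $t\in(0,1]$ we have $\|\psi_t(d)-d\|_\infty\le2Lt$. Lemma A.1(b), (3), (4) and Step 1 give
$$H^2(\pi^d,\pi)\le C\Big(L^2t^2+\frac{\Lambda L}{n+p}+\frac{\Lambda^2L^3}{\omega^2t^2}\Big).$$
Choose $t^2=\Lambda\sqrt L/\omega$. Since $n+p\ge\omega$ and $p\ge m/N^2$, we obtain
$$H^2(\pi^d,\pi)\le\frac{C\Lambda L^{5/2}}{\omega}\le\frac{C\Lambda L^{5/2}N}{\sqrt{nm}+m/N}.\tag{6}$$
If this choice has $t>1$, then (6) holds because $H^2\le2$. Bounds (5) and (6) together give $CB^{5/2}\Lambda\rho$.

**Step 3: small reward range.** Let $a$ be a median of all the $d_i$, and let $M(u)=\#\{i:|d_i-a|>u\}$. For $u\ge0$, use the contraction with slope zero on $[a-u,a+u]$ and slope one elsewhere. Its image of $d$ has $\operatorname{out}\le M(u)$. For $w\in(0,1]$, at least $NM(u+w)/4$ pairs remain at least $w$ apart. If $M(u)\ge1$, then Lemma A.1(c) and (4) give
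$$c\,pNe^{-B}w^2M(u+w)\le C\Lambda L\,M(u).$$

Take $w^2=C_1\Lambda Le^B/(pN)$ with $C_1$ a large universal constant. If $w\le1$, then $M(u+w)\le M(u)/2$ for all $u\ge0$. Hence $\|d-a\mathbf 1\|_\infty\le w\lceil\log_2(2N)\rceil$. Since $\pi^{a\mathbf 1}=\pi$, Lemma A.1(b) gives
$$H^2(\pi^d,\pi)\le C\Lambda^3L\,Ne^B/m.\tag{7}$$
If $w>1$, then (7) again follows from $H^2\le2$. The minimum of $2$ and the bounds (5), (6) and (7) is at most $CB^{5/2}\Lambda^3\rho_B$. ∎

### A.4 Proofs of Propositions 3.3 and 3.4

**Proposition 3.3.** Order the actions as in Lemma A.2. For $i<j$ we have $\sigma_{ij}\sigma_{ji}\ge\pi_i\pi_j/(4\pi_i^2)$. Apply the lemma with $\alpha_i=\pi_i^{-2}$. By Cauchy–Schwarz, $\sum_{i\le k}1/\pi_i\ge k^2$, so
$$\mathcal I(f)\ge\sum_k(n+pk^2/4)\langle f,\varphi_k\rangle^2 .$$
The min-max principle gives the eigenvalue bound. The sum of reciprocals is at most each of $N/n$, $C/\sqrt{np}$ and $C/p$. ∎

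**Proposition 3.4.** (a) Give $N-1$ actions the probability $z=1/(2\max\{n,N\})$, and put the remaining mass on the last action. This policy is in $\Delta_B$. The loss is at least the mass of the undemonstrated actions. Its expectation is at least $(N-1)z(1-z)^n\ge\min\{1,N/n\}/8$.

(b) Let $\widehat\pi$ be the mixture. Jensen's inequality, conditional on the preferences, gives
$$\mathbb E\|\widehat\pi-\pi\|_1\ge(1-\alpha)\,\mathbb E\|g-\pi\|_1.$$
Let $\pi'$ be an independent copy of $\pi^{\rm SFT}$. The triangle inequality and Jensen's inequality give
$$2\,\mathbb E\|\widehat\pi-\pi\|_1\ge\alpha\,\mathbb E\|\pi^{\rm SFT}-\pi'\|_1\ge\alpha\,\mathbb E\|\pi^{\rm SFT}-\pi\|_1 .$$
If $\alpha\le1/2$, apply Theorem 3.1 to $g$ with sample sizes $(0,m)$. Otherwise apply it to $\pi^{\rm SFT}$ with sample sizes $(n,0)$. Conclude using $\|\cdot\|_1\le2H$. ∎

### A.5 Proof of Theorem 4.1

The lower bounds are Theorem 3.1, and the $\ell_1$ upper bound follows from the Hellinger one. If $m\le n$, then
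$$\mathbb EH^2(\pi^{\rm SFT},\pi)\le\sum_i\operatorname{Var}(D_i/n)/\pi_i\le N/n,$$
which suffices. Assume from now on that $m>n$. Put $u=s+\lambda$ and $\kappa=\nu+\lambda/2$. In both cases of line 1 of the algorithm,
$$u\ge\frac{\sqrt{np}+p}{12}\ge\frac{n+\sqrt{nm}+m/N}{24N}.$$
It is thus enough to bound the risk by $C/u$. We will use the elementary inequalities
$$\nu+\lambda k/2\ge\max\{s,\lambda/2\}\sqrt k\ge u\sqrt k/3\quad(k\ge1),\qquad\kappa\lambda=s^2+\lambda^2/2\ge u^2/3.\tag{8}$$

Order the actions as in Lemma A.2, set $\sigma_{ii}=1/2$, and define
$$r_i=\sum_j\frac{\pi_j}{\pi_i+\pi_j},\qquad g_i(j)=\frac1{r_i(\pi_i+\pi_j)},\qquad v(f)=\sum_jv_jf(j).$$
The sequence $r_i$ is nondecreasing. It satisfies $r_i\ge i/2$ and $r_i\ge S_i/(2\pi_i)$.

**Step 1: reduction to a stationary walker.** Extend both datasets to infinite independent streams. A Poisson variable of mean $a/2$ exceeds $a$ with probability at most $e^{-a/6}$. We have $u\le m/3$, and also $u\le n/3$ when $\nu>0$. The extension therefore changes the output with probability at most $2e^{-2u}$.

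In the extended model, demonstrations of $i$ and wins of $i$ over $j$ form independent Poisson processes with rates $\nu\pi_i$ and $\lambda\sigma_{ij}$. The walker jumps from $j$ to $i\ne j$ at rate $\nu\pi_i+\lambda\sigma_{ij}$, so it is reversible with respect to $\pi$.

This rate is at least $\nu\pi_i+(\lambda/2)\mathbf 1\{i=1\}$, whatever $j$ is. The chain can therefore be realized with regenerations from a fixed law at rate $\kappa$. Its law at time 1 is within $e^{-\kappa}\le e^{-u/3}$ of $\pi$ in total variation. Since the loss is at most 2, we may assume, at an additive cost $C/u$, that the streams are infinite and the walker is stationary on $[1,2]$. In particular, $\mathbb Ev=\pi$.

**Step 2: fluctuations of the pilot.** Let $-\mathcal G$ be the walker's generator. Lemma A.2 with $\alpha_i=1/\pi_i$ gives
$$\langle f,\mathcal Gf\rangle=\nu\operatorname{Var}_\pi(f)+\lambda\sum_{i<j}\frac{\pi_i\pi_j}{\pi_i+\pi_j}(f_i-f_j)^2\ge\sum_k(\nu+\lambda k/2)\langle f,\varphi_k\rangle^2 .$$
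For mean-zero $f$, stationarity and reversibility give
$$\operatorname{Var}v(f)=2\int_0^1(1-t)\langle f,e^{-t\mathcal G}f\rangle\,dt\le2\langle f,\mathcal G^{-1}f\rangle.$$
Inversion reverses the order of positive definite operators. So, for every $f$,
$$\operatorname{Var}v(f)\le2\sum_k\frac{\langle f,\varphi_k\rangle^2}{\nu+\lambda k/2},\qquad\text{and in particular}\qquad\operatorname{Var}v_j\le\frac{2\pi_j}\kappa.\tag{9}$$

The next lemma shows that the balancing step passes on little of this noise.

**Lemma A.4.** $\sum_i\pi_i\operatorname{Var}v(g_i)\le C/u$.

*Proof.* Define the stochastic matrix $J(i,j)=\pi_jg_i(j)$, and write $J(i,E)=\sum_{j\in E}J(i,j)$. Put
$$\gamma_k=\sum_i\pi_i\langle g_i,\varphi_k\rangle^2,\qquad A_a=1+\sum_{i\le a}\frac1{r_i}\le3+2\log a.$$
Fix $1\le a\le N-1$. The normalized indicators of the cells $\{1\},\dots,\{a\},\{a+1,\dots,N\}$ form an orthonormal basis of $V_a$. Hence
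$$\sum_{k\le a}\gamma_k\le\sum_{\text{cells }E}\frac1{\pi(E)}\sum_i\pi_iJ(i,E)^2 .$$

First consider a cell $\{j\}$. For each $l$ we have $\frac{\pi_i+\pi_j}{\pi_i+\pi_l}\ge\frac{\pi_j}{\pi_j+\pi_l}$. Multiplying by $\pi_l$ and summing over $l$ gives $(\pi_i+\pi_j)r_i\ge\pi_jr_j$, that is, $J(i,j)\le1/r_j$. Moreover, since $\sum_i\sigma_{ij}=r_j$,
$$\frac1{\pi_j}\sum_i\pi_iJ(i,j)=\sum_i\frac{\sigma_{ij}}{r_i}\le\sum_{i\le j}\frac1{r_i}+\frac1{r_j}\sum_{i>j}\sigma_{ij}\le A_a .$$
This cell therefore contributes at most $A_a/r_j$.

For the last cell $E$, use $J(i,E)\le1$ for all $i$, and $\pi_iJ(i,E)\le\pi(E)/r_i$ for $i\le a$. This cell contributes at most $A_a$. In total, $\sum_{k\le a}\gamma_k\le A_a^2$.

By (8), (9) and summation over dyadic blocks of $k$,
$$\sum_i\pi_i\operatorname{Var}v(g_i)\le\frac6u\sum_k\frac{\gamma_k}{\sqrt k}\le\frac6u\sum_{l\ge0}2^{-l/2}\big(3+2(l+1)\log2\big)^2\le\frac Cu.\qquad∎$$

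**Step 3: the denominator.** Let $b_i=s+\lambda r_i\ge u/2$. The variables $X_i$ and $Y_i$ are independent, and
$$\mathbb EY_i=b_i,\qquad\mathbb E[X_i\mid v]=s\pi_i+\lambda\pi_ir_i\,v(g_i),\qquad\mathbb EX_i=\pi_ib_i .$$
If $P$ is Poisson with mean $\mu$ and $a>0$, then $\mathbb E\frac{\mu}{1+a+P}=\mathbb E\frac P{a+P}$. Adding $\mathbb E\frac a{1+a+P}\le\mathbb E\frac a{a+P}$ shows that $\mathbb E\frac{a+\mu}{1+a+P}\le1$. Hence $\mathbb E(1+Y_i)^{-1}\le1/b_i$. Together with Jensen's inequality, this gives
$$\mathbb E\Big(\sqrt{\frac{b_i}{1+Y_i}}-1\Big)^2\le2-2\sqrt{\frac{b_i}{1+b_i}}\le\frac2{b_i}.$$

Now write
$$\sqrt{\frac{X_i}{1+Y_i}}-\sqrt{\pi_i}=\frac{\sqrt{X_i}-\sqrt{\pi_ib_i}}{\sqrt{1+Y_i}}+\sqrt{\pi_i}\Big(\sqrt{\frac{b_i}{1+Y_i}}-1\Big).$$
Any $X\ge0$ with positive mean satisfies $\mathbb E(\sqrt X-\sqrt{\mathbb EX})^2\le\min\{2\mathbb EX,\operatorname{Var}X/\mathbb EX\}$. By independence and Lemma A.1(a),
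$$\mathbb EH^2(\widetilde\pi,\pi)\le8\sum_i\min\Big\{2\pi_i,\frac{\operatorname{Var}X_i}{\pi_ib_i^2}\Big\}+\frac{32}u.\tag{10}$$

**Step 4: the numerator.** Use $\tau^2\nu\le\lambda$, the bound (9), and the relations $\sum_j\sigma_{ij}\pi_j^2\le\pi_i$ and $\sum_j\sigma_{ij}\pi_j=\pi_ir_i$. They give
$$\mathbb E\operatorname{Var}(X_i\mid v)\le\lambda\pi_i+\lambda\sum_j\sigma_{ij}\,\mathbb Ev_j^2\le2\lambda\pi_i+\frac{2\lambda\pi_ir_i}\kappa .$$
Adding the variance of the conditional mean and using $b_i\ge\lambda r_i$, we obtain
$$\frac{\operatorname{Var}X_i}{\pi_ib_i^2}\le\frac{2\lambda}{b_i^2}+\frac2{\kappa\lambda r_i}+\pi_i\operatorname{Var}v(g_i).$$
Apply the minimum with $2\pi_i$ to the middle term only, and use $\min\{a,b\}\le\sqrt{ab}$. The sum in (10) is then at most
$$\sum_i\frac{2\lambda}{(s+\lambda i/2)^2}+\frac2{\sqrt{\kappa\lambda}}\sum_i\sqrt{\frac{\pi_i}{r_i}}+\sum_i\pi_i\operatorname{Var}v(g_i).$$

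The first term is at most $16/u$, by comparison with an integral. For the second, $r_i\ge S_i/(2\pi_i)$ gives
$$\sum_i\sqrt{\frac{\pi_i}{r_i}}\le\sqrt2\sum_i\frac{\pi_i}{\sqrt{S_i}}\le\sqrt2\int_0^1\frac{dz}{\sqrt z}=2\sqrt2,$$
so that term is at most $C/u$ by (8). The third is at most $C/u$ by Lemma A.4. Substituting into (10) gives $\mathbb EH^2(\widetilde\pi,\pi)\le C/u$, which completes the proof. ∎
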